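\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Com}{\operatorname{Com}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Alin}{\mathcal A_{\mathrm{lin}}(S)}
\newcommand{\Sob}{\mathcal H}

\title[Diffusions observed at unknown random times]{Diffusions observed at unknown random times: exact identifiability and root-$n$ estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A smooth elliptic diffusion on a closed manifold of dimension at least two is observed at renewal times. The times are not recorded and the law of the gaps is unknown. We prove that every such diffusion, reversible or not, is determined up to the unit of time as soon as the gap law is not carried by a lattice, and we list all the exceptions in the lattice case. We then describe the second-order operators that commute with the observed transition operator. When this commutant is trivial, which is the case for a generic diffusion matrix with any drift and any gap law, a least-squares estimator recovers smooth linear functionals of the coefficients at rate $\sqrt n$. For reversible diffusions with simple spectrum, we show that this condition cannot be weakened.
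\end{abstract}

\maketitle

\section{Introduction}

A Markov process sampled at independent random gaps is a Markov chain whose transition operator is a function of the original dynamics. When the gaps are hidden, this function is an infinite-dimensional nuisance parameter. Barsotti, De Castro, Espinasse and Rochet \cite{BDER} showed how to eliminate it on a finite state space. The unknown transition matrix commutes with the observed one, and it can be estimated if no other matrix with an admissible support does. Tests and graph reconstruction methods were built on this idea in \cite{BPR,DER}.

\subsection{Problem}
In \cite{BDER}, the forbidden transitions must be supplied by the user, and identifiability is an assumption. For a diffusion the support constraint comes with the model, since continuity of the paths forces the generator to be a differential operator. This suggests the following question.

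\medskip
\noindent{\bf Problem}: {\it Which diffusions can be recovered from their successive observed positions, with no knowledge of the clock, and at what rate?}
\medskip

Even with a known fixed gap, distinct generators may produce the same observations. This is the aliasing problem \cite{Ph,HSa}. Hansen and Scheinkman \cite{HSc} showed that reversibility rules it out, and they already used commutation with the transition operator as a source of moment conditions. These were applied to scalar diffusions under an unobserved time change in \cite{CHLS}. Nonparametric rates were obtained for scalar diffusions with a fixed gap \cite{GHR} or with recorded random times \cite{CT}, and for reversible isotropic diffusions in higher dimension with a known fixed gap \cite{Ni}. Recorded times are also assumed in the parametric theory of \cite{DG}. The idea that suitable random sampling removes aliasing goes back to Shapiro and Silverman \cite{SS}, for spectral densities and a known gap law.

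\subsection{Main result}
We work on a closed manifold of dimension at least two, such as a torus or a sphere. The drift, the diffusion matrix and the gap law are all unknown. {\it The generator is determined up to the unit of time, except exactly when the gaps lie on a lattice and the diffusion has a continuous symmetry.} No reversibility, genericity, moment or density assumption is made. Thus two incommensurable values of the gap suffice to remove aliasing from every diffusion, although the observer knows neither value.

The condition of \cite{BDER} on the commutant turns out to govern the rate of estimation. {\it Every second-order operator in the commutant yields a conserved quantity of the geodesic flow. When the commutant is trivial, minimizing the empirical commutator gives $\sqrt n$-asymptotically normal estimates of smooth linear functionals of the coefficients. For reversible diffusions with simple spectrum and a broad class of gap laws, no estimator attains this rate locally uniformly otherwise.}

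The difficulty is that the spectrum of the generator is complex, and the Laplace transform of the gap law may take repeated values, or vanish, on it. However, the spectrum lies inside a parabola. We show that at the scale of this parabola any Laplace transform is close to an exponential, with summable errors. The moduli of the observed eigenvalues then determine the diffusion matrix, and their arguments yield the lattice condition.

\subsection{Paper organization}
Section \ref{sec:prob} states the results on identifiability and on the commutant. Section \ref{sec:est} treats estimation, and Section \ref{sec:ex} gives three examples. All proofs are in the Appendix.

\section{The problem}\label{sec:prob}

Let $M$ be a compact connected smooth manifold without boundary, of dimension $d\ge2$. By a \emph{generator} we mean an operator $L=\Delta_g+b$, where $g$ is a smooth Riemannian metric and $b$ a smooth real vector field. Every smooth elliptic diffusion has a generator of this form, with diffusion matrix $g^{-1}$. Its invariant law $\pi$ is unique and has a smooth positive density.

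Let $X$ be the diffusion started from $\pi$. Let $\tau_1,\tau_2,\dots$ be iid, independent of $X$, with an arbitrary law $\mu$ on $(0,\infty)$. We observe $Y_k=X_{\tau_1+\dots+\tau_k}$ for $k=0,\dots,n$. Knowing the law of this Markov chain is equivalent to knowing
$$Q=Q(L,\mu)=\int e^{tL}\,\mu(dt).$$
Replacing $(L,\tau)$ by $(cL,\tau/c)$ leaves $Q$ unchanged. We therefore call the problem \emph{identifiable} at $(L,\mu)$ if $Q(L',\nu)=Q(L,\mu)$ forces $L'$ to be a multiple of $L$. When comparing two generators, we may rescale so that their metrics have the same total volume.

The law $\mu$ is \emph{lattice} if it is carried by $\delta\mathbb N$ for some $\delta>0$. A \emph{continuous symmetry} of $L$ is a nonzero vector field commuting with $L$. For a vector field $V$, we write $e^{tV}$ both for its flow and for the action of this flow on functions.

\begin{theorem}\label{main}
The problem fails to be identifiable at $(L,\mu)$ if, and only if, $\mu$ is lattice and $L$ has a continuous symmetry.

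More precisely, let $L\ne L'$ be generators whose metrics have the same volume. Then $Q(L,\mu)=Q(L',\nu)$ if, and only if, $\mu=\nu$ and there are a generator $L_0$ and vector fields $W,W'$ commuting with $L_0$ such that
$$L=L_0+W,\qquad L'=L_0+W',\qquad e^{tW}=e^{tW'}\ \text{ for $\mu$-almost every } t.$$
\end{theorem}

In particular, the diffusion matrix is always determined up to a constant. The gap law is often determined too. If $L=L'$, the Laplace transforms of $\mu$ and $\nu$ agree on the spectrum of $-L$. When the multiplicities are bounded, this set violates the Blaschke condition by \eqref{parab} and \eqref{weyl} below, so $\mu=\nu$.

We now formulate the condition of \cite{BDER}. Fix a reference metric $g_0$, with volume $dx$ and connection $\nabla$. Let $\mathcal D$ be the space of operators $A=a^{ij}\nabla_i\nabla_j+v^i\nabla_i$ with real square-integrable coefficients and $a$ symmetric. It is a Hilbert space for the $L^2$ norm of the coefficients. Put
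$$\Com(Q)=\{A\in\mathcal D:\ AQu=QAu\ \text{ for all smooth } u\}.$$

\begin{theorem}\label{com}
For every $(L,\mu)$, the space $\Com(Q)$ has finite dimension and its elements have smooth coefficients. For $A\in\Com(Q)$, the function $a^{ij}(x)\xi_i\xi_j$ on $T^*M$ is invariant under the geodesic flow of $g$. The vector fields in $\Com(Q)$ are Killing fields of $g$, and a nonzero one exists if, and only if, $L$ has a continuous symmetry.
\end{theorem}

Prior information on the diffusion matrix, if any, is described by a smooth subbundle $S$ of the symmetric tensors. Let $\mathcal A(S)$ be the affine space of those $A\in\mathcal D$ for which $a$ is a section of $S$ and $\int\tr_{g_0}a\,dx=1$, and let $\Alin$ be its direction. The integral constraint only fixes the unit of time. For $L\in\mathcal A(S)$, consider the condition
\begin{equation}\label{cond}
\mathcal A(S)\cap\Com(Q)=\{L\}.
\end{equation}
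By Theorem \ref{com}, it holds for \emph{every} $\mu$ in each of the following cases.
\begin{itemize}
\item $S$ and $b$ are arbitrary, and the only quadratic first integrals of the geodesic flow are the multiples of $|\xi|_g^2$. (A Killing field $V\neq0$ would give another one, namely $\xi(V)^2$.) This is true of generic metrics \cite{KM}, and of all metrics with ergodic geodesic flow.
\item $S$ has rank one, so that the diffusion matrix is known up to a scalar function, and $L$ has no continuous symmetry. Indeed, $f(x)|\xi|^2_g$ is a first integral only if $f$ is constant.
\end{itemize}

\section{Construction of the generator estimator}\label{sec:est}

Let $e_1,e_2,\dots$ be a real orthonormal basis of $L^2(dx)$ made of eigenfunctions of $-\Delta_{g_0}$, ordered by eigenvalue. Fix $0<\delta<1/12$ and let $J=\lceil n^\delta\rceil$. For $i,j\le J$, put
$$\hat G_{ij}=\frac1n\sum_{k<n}e_i(Y_k)e_j(Y_k),\qquad \hat C_{ij}=\frac1n\sum_{k<n}e_i(Y_k)e_j(Y_{k+1}).$$
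The empirical transition operator $\hat Q$ has matrix $\hat G^\dagger\hat C$ on the span of $e_1,\dots,e_J$ and vanishes on its orthogonal complement. Here $\dagger$ is the Moore--Penrose inverse. Define operators from $\mathcal D$ to $\ell^2(L^2(dx))$ by
$$\Gamma A=\big(2^{-j/2}[A,Q]e_j\big)_{j\ge1},\qquad \hat\Gamma A=\big(2^{-j/2}[A,\hat Q]e_j\,\mathbf 1_{j\le J}\big)_{j\ge1}.$$
Following \cite{BDER}, let $\hat L$ minimize $\|\hat\Gamma A\|$ over $A\in\mathcal A(S)$. If $\Phi$ is the inclusion of $\Alin$ in $\mathcal D$ and $A_0\in\mathcal A(S)$ is fixed, then
$$\hat L=A_0-\Phi(\hat\Gamma\Phi)^\dagger\hat\Gamma A_0$$
whenever $\hat\Gamma\Phi$ is bounded below. Otherwise we set $\hat L=A_0$.

We write $(L_n,\mu_n)\to(L,\mu)$ if $L_n\in\mathcal A(S)$, the coefficients converge in $C^\infty$, and $\mu_n\to\mu$ weakly.

\begin{theorem}\label{rate}
Assume \eqref{cond}. Then $\|\hat L-L\|=O_P(n^{-1/2+3\delta})$, and for every smooth $F\in\mathcal D$,
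$$\sqrt n\,\langle F,\hat L-L\rangle\overset{d}{\longrightarrow}\mathcal N(0,\sigma_F^2),$$
with $\sigma_F^2$ given in \eqref{var}. Both statements remain true, with $L_n$ in place of $L$ on the left, if the $n$-th sample is drawn under $(L_n,\mu_n)\to(L,\mu)$.
\end{theorem}

Since $\delta$ may be chosen freely, the rate in $L^2$ is arbitrarily close to the parametric one. The next result is a converse.

\begin{theorem}\label{lower}
Let $L\in\mathcal A(S)$ be reversible with simple spectrum. Suppose that $\mu$ is supported away from $0$ and dominates a positive multiple of Lebesgue measure on some interval. If \eqref{cond} fails, there are a smooth $F$ and a sequence $(L_n,\mu_n)\to(L,\mu)$ such that $\sqrt n\,\langle F,L_n-L\rangle\to\infty$, while the total variation distance between the laws of $(Y_0,\dots,Y_n)$ under $(L_n,\mu_n)$ and $(L,\mu)$ tends to $0$.
\end{theorem}

In this class the problem is always identifiable, and \eqref{cond} is necessary and sufficient for locally uniform $\sqrt n$ estimation of all smooth linear functionals.

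\section{Examples}\label{sec:ex}

\subsection*{Example 1: Constant drift} Let $L=\Delta+b\cdot\nabla$ on $\mathbb R^d/\mathbb Z^d$, with $b\in\mathbb R^d$. With integer gaps, adding a vector of $\mathbb Z^d$ to $b$ does not change $Q$. If the gaps take the two values $1$ and $\sqrt2$, only multiples of $L$ can produce the same observations, under any gap law.

\subsection*{Example 2: Rotating sphere} Let $L_0$ be the Laplacian of the round $2$-sphere, and let $W$ be a rotation field of period $1$. With integer gaps, $Q(L_0+W,\mu)$ does not depend on the axis. So the fields $W,W'$ of Theorem \ref{main} need not commute, and the aliases may form a continuum.

\subsection*{Example 3: Independent coordinates} Let $L=L_1+\theta L_2$ on a product manifold, where $L_i$ acts on the $i$-th factor. Then $L_1\in\Com(Q)$, so \eqref{cond} fails when $S$ is unrestricted. Under the hypotheses of Theorem \ref{lower}, the relative speed $\theta$ is identifiable, but the proof of that theorem shows that it cannot be estimated at rate $\sqrt n$ locally uniformly, even if $L_1$ and $L_2$ are known.

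\section{Conclusion}

For diffusions on a closed manifold, continuity of the paths is enough to compensate for an unknown clock. Identifiability fails only when a symmetry of the diffusion resonates with a lattice of gaps, and a trivial commutant yields the parametric rate. Our proofs use compactness and $d\geq2$. We have not determined the optimal rate in the identifiable cases where \eqref{cond} fails.

\section{Appendix}

Write $T=-L$, and let $p(x,\xi)=|\xi|_g^2$ be its principal symbol. On the complex space $L^2(\pi)$ we have $T=H+B$, where $H$ is self-adjoint with $\langle Hu,u\rangle=\int|du|_g^2\,d\pi$, and $B$ is a skew-symmetric vector field. Thus $\|Bu\|\le\beta\|H^{1/2}u\|$ for some $\beta\ge1$. The numerical range and the spectrum of $T$ therefore lie in the parabola
\begin{equation}\label{parab}
\re z\ge0,\qquad|\im z|\le\beta\sqrt{\re z}.
\end{equation}
We use four standard facts. Below, $\Sob^k$ is the Sobolev space of order $k$ and $c_d>0$ depends only on $d$.

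\begin{itemize}
\item[(F1)] The semigroup $e^{tL}$ is analytic, hence injective, and it is smoothing for $t>0$. It contracts $L^2(\pi)$ and commutes with $L$, so it is uniformly bounded on each $\Sob^k$. Consequently $Q$ is compact on each $\Sob^k$, and so is its adjoint, by time reversal. On centered functions in $L^2(\pi)$, $\|Q\|<1$.
\item[(F2)] The kernel of the projector $\mathbf 1\{-\Delta_g\le R^2\}$ on $L^2(\vol_g)$ equals
$$c_d\int_{\xi\in\mathbb R^d,\,|\xi|\le R}e^{i\xi_1\dist(x,y)}\,d\xi+O(R^{d-1}),$$
uniformly in $x,y\in M$ \cite{Ho68}. See \cite[Proposition 6]{CH} for this form of the main term.
\item[(F3)] If $A$ is a smooth differential operator of order $j$ with principal symbol $\sigma_A$, then $\Lambda^{-(d+j)/2}\tr(A\,\mathbf 1\{H\le\Lambda\})\to c_d\int_{p\le1}\sigma_A\,dx\,d\xi$ \cite[\S29.1]{Ho85}.
\item[(F4)] If a smooth $v$ vanishes near $x$, each derivative of $e^{tL}v$ at $x$ is $O(e^{-c/t})$ for some $c>0$ \cite[Chapter 9]{Fr}.
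\end{itemize}

\subsection{Technical lemmas}

Let $\varphi(z)=\int e^{-tz}\mu(dt)$. For $x>0$, the quantity $m(x)=-\varphi'(x)/\varphi(x)$ is the mean of the tilted law $e^{-tx}\mu(dt)/\varphi(x)$. It is nonincreasing and tends to $\inf\operatorname{supp}\mu$ as $x\to\infty$.

\begin{lemma}\label{lap}
Fix $K>0$. For integers $r>K$, let $D_r=Kr\,[m(r^2-Kr)-m(r^2+Kr)]$. Then $\sum_rD_r/r<\infty$, and
$$\left|\frac{\varphi(r^2+\zeta)}{\varphi(r^2)}\,e^{\zeta m(r^2)}-1\right|\le e^{D_r}-1\qquad\text{for } \zeta\in\mathbb C,\ |\zeta|\le Kr.$$
\end{lemma}

\begin{proof}
The intervals $[r^2-Kr,r^2+Kr]$ have bounded overlap and $m$ is positive and nonincreasing, which gives the first claim. Put $R=Kr$ and $Z=\tau-m(r^2)$, where $\tau$ has the law tilted at $r^2$. The left side is $|\mathbb E(e^{-\zeta Z}-1+\zeta Z)|$, which is at most $(\mathbb Ee^{RZ}-1)+(\mathbb Ee^{-RZ}-1)$. Moreover,
$$\log\mathbb Ee^{RZ}=\int_{r^2-R}^{r^2}[m(x)-m(r^2)]\,dx,\qquad\log\mathbb Ee^{-RZ}=\int_{r^2}^{r^2+R}[m(r^2)-m(x)]\,dx.$$
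These two numbers are nonnegative and their sum is at most $D_r$.
\end{proof}

Let $N_T(\Lambda)$ be the number of eigenvalues of $T$ with real part at most $\Lambda$, counted with algebraic multiplicity. The next lemma is a form of the comparison theorem of Markus and Matsaev \cite{MM}. We include their argument because we need uniform constants.

\begin{lemma}\label{mm}
Let $H\ge0$ be any self-adjoint operator with compact resolvent, and suppose $\|Bu\|\le\beta\|H^{1/2}u\|$. For $\Lambda\ge\Lambda_0(\beta)$, put $\ell=8\beta\sqrt\Lambda$ and let $R$ be the number of eigenvalues of $H$ in $[\Lambda-\ell,\Lambda+\ell]$. Then $|N_{H+B}(\Lambda)-N_H(\Lambda)|\le C(1+R)$, where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
By right continuity we may assume that $H+B$ has no eigenvalue with real part $\Lambda$. Define $\tilde H\ge0$ by lowering the eigenvalues of $H$ in $[\Lambda-\ell,\Lambda]$ by $\ell$ and raising those in $(\Lambda,\Lambda+\ell]$ by $\ell$. Let $\re z\le2\Lambda$ and suppose that $\eta=\dist(z,\operatorname{spec}\tilde H)\ge\ell/2$. Corresponding eigenvalues satisfy $h\le|\tilde h-z|+3\Lambda$, so for large $\Lambda$,
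$$\|B(\tilde H-z)^{-1}\|\le\beta\big(\eta^{-1/2}+\sqrt{3\Lambda}/\eta\big)\le1/2 .$$
Hence $\|(\tilde H+sB-z)^{-1}\|\le2/\eta$ for $s\in[0,1]$. The same estimate holds with $H$ in place of $\tilde H$. Thus all eigenvalues of $\tilde H+sB$ and $H+B$ with real part at most $\Lambda$ lie inside the rectangle $-4\ell<\re z<\Lambda$, $|\im z|<4\ell$. By continuity in $s$, $N_{\tilde H+B}(\Lambda)=N_H(\Lambda)$.

By the Weinstein--Aronszajn formula \cite[IV.6]{Ka}, $N_{H+B}(\Lambda)-N_{\tilde H+B}(\Lambda)$ is the winding number along the rectangle of
$$f(z)=\det\big(I-(\tilde H-H)(\tilde H+B-z)^{-1}\big).$$
The operator subtracted from $I$ has rank at most $R$ and norm at most $2\ell/\eta$. On the left, top and bottom sides this norm is at most $1/2$, so $|f|\ge2^{-R}$ and the argument of $f$ changes by $O(R)$. In the strip $|\re z-\Lambda|<\ell/2$, $f$ is holomorphic and $|f|\le5^R$. Multiply $f$ by a constant of modulus one so that $f(z_0)>0$ at $z_0=\Lambda+4i\ell$. The holomorphic function $f(z)+\overline{f(2\Lambda-\bar z)}$ equals $2\re f$ on the right side. Map the strip conformally onto the unit disc, sending $z_0$ to $0$. The right side is sent into a fixed compact set, so by Jensen's formula $\re f$ has $O(R)$ zeros on it. The argument of $f$ therefore changes by $O(1+R)$ along that side.
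\end{proof}

Applying the lemma to $-\Delta_g$ and $-b$ on $L^2(\vol_g)$, and using (F2), we get
\begin{equation}\label{weyl}
N_T(\Lambda)=\kappa\Lambda^{d/2}+O(\Lambda^{(d-1)/2}),
\end{equation}
where $\kappa>0$ depends only on $d$ and $\vol_g(M)$. Call \emph{block} $r$ the part of the parabola where $r^2\le\re z<(r+1)^2$. It contains $O(r^{d-1})$ eigenvalues and lies in the disc $|z-r^2|\le5\beta r$.

For $s>0$, let $E_s$ be the sum of the generalized eigenspaces of $Q$ for eigenvalues of modulus at least $e^{-s}$. Let $k_s$ be its dimension and $\Pi_s$ the orthogonal projector onto it in $L^2(\pi)$. These objects depend only on $Q$. The resolvent of $T$ commutes with $Q$ and is injective, so it maps the finite-dimensional space $E_s$ onto itself. Hence $E_s$ is the sum of the generalized eigenspaces of $T$ for the eigenvalues $\lambda$ with $|\varphi(\lambda)|\ge e^{-s}$, and it consists of smooth functions. Define $\Lambda_s$ by $\varphi(\Lambda_s)=e^{-s}$. Since $|\varphi(\lambda)|\le\varphi(\re\lambda)$, all these eigenvalues have $\re\lambda\le\Lambda_s$.

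\begin{lemma}\label{trace}
(i) For each $\varepsilon>0$, the set $\{s:k_s<(1-\varepsilon)N_T(\Lambda_s)\}$ has finite Lebesgue measure.

(ii) Let $s\to\infty$ along a sequence with $k_s\sim N_T(\Lambda_s)$. For every smooth differential operator $A$ of even order $j$,
$$k_s^{-1-j/d}\,\tr(\Pi_sA\Pi_s)\longrightarrow c_d\,\kappa^{-1-j/d}\int_{p\le1}\sigma_A\,dx\,d\xi.$$
\end{lemma}

\begin{proof}
(i) Use Lemma \ref{lap} with $K=10\beta$, and call block $r$ regular if $r>K$ and $D_r\le1/4$. The sum of $1/r$ over the other indices $r\geq1$ is finite. These indices thus have density zero, and their blocks contribute $o(N_T(\Lambda))$ to $N_T(\Lambda)$. For an eigenvalue $\lambda$ in a regular block $r$, Lemma \ref{lap} gives $\log\varphi(\re\lambda)-\log|\varphi(\lambda)|\le6D_r$. So $\lambda$ is counted by $N_T(\Lambda_s)$ but not by $k_s$ only for $s$ in an interval of length at most $6D_r$, on which $N_T(\Lambda_s)\ge cr^d$. If $k'_s$ is the number of eigenvalues missed in this way, then
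$$\int_0^\infty\frac{k'_s}{N_T(\Lambda_s)}\,ds\le C\sum_r\frac{r^{d-1}D_r}{r^d}<\infty,$$
and (i) follows from Markov's inequality.

(ii) Drop the index $s$ and let $P=\mathbf 1\{H\le\Lambda\}$. Take matrix entries in an orthonormal eigenbasis of $H$, with eigenvalues $h_i$. Then $\|\Pi-P\|_{HS}^2=\sum_i|\Pi_{ii}-P_{ii}|$. Since $B$ is skew-symmetric, $\tr(H\Pi)=\re\tr(T|_E)$. Therefore
$$\sum_i|h_i-\Lambda|\,|\Pi_{ii}-P_{ii}|=\tr\big((H-\Lambda)(\Pi-P)\big)=\int_0^\Lambda(N_H-N_T)+o(k\Lambda)=o(k\Lambda).$$
Only $O(\varepsilon k)$ indices satisfy $|h_i-\Lambda|\le\varepsilon\Lambda$. It follows that $\|\Pi-P\|^2_{HS}=o(k)$.

Next we bound $T_E=T|_E$ by an argument of Kahan \cite{Kah}. In a suitable orthonormal basis, $T_E$ is upper triangular with diagonal entries of modulus at most $2\Lambda$. Its strictly upper part is that of $T_E-T_E^*$, and $\|T_E-T_E^*\|\le2\beta\|T_E\|^{1/2}$ by \eqref{parab}. Taking the strictly upper part of a $k\times k$ matrix multiplies the norm by at most $\lceil\log_2k\rceil$, as one sees by splitting it into dyadic off-diagonal blocks. So $\|T_E\|\le2\Lambda+C\log\Lambda\,\|T_E\|^{1/2}$, whence $\|T_E\|=O(\Lambda)$. Elliptic regularity for $T^{j/2}$ and $H^{j/2}$ now gives $\|A\Pi\|+\|A^*P\|=O(\Lambda^{j/2})$. By the Cauchy--Schwarz inequality,
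$$\tr(\Pi A\Pi)-\tr(PAP)=\tr\big((\Pi-P)A\Pi\big)+\tr\big(PA(\Pi-P)\big)=o(k\Lambda^{j/2}).$$
We conclude with (F3) and $k\sim\kappa\Lambda^{d/2}$.
\end{proof}

In the next two lemmas, $V\ne0$ is a Killing field commuting with $L$. A \emph{joint eigenvalue} is a pair $(\lambda,w)\in\mathbb C\times\mathbb R$ such that $Tu=\lambda u$ and $Vu=iwu$ for some $u\ne0$. We write $I_r=((r-K_0)^2,(r+K_0)^2]$.

\begin{lemma}\label{joint}
The following holds if $K_0$ is large enough. Suppose that $r\dist(x,e^{t_rV}x)\to\infty$ for almost every $x$, along a sequence of integers $r\to\infty$. Then for large $r$ in this sequence, there is a joint eigenvalue with $\re\lambda\in I_r$ and $\cos(wt_r)\le1/2$.
\end{lemma}

\begin{proof}
The constants $C$ below do not depend on $K_0$, and $r$ is large in terms of $K_0$. Choose an orthonormal basis of $L^2(\vol_g)$ with $-\Delta_gu_j=h_ju_j$ and $Vu_j=iw_ju_j$. By (F2), the number $N$ of indices with $h_j\in I_r$ is at least $(2d\kappa K_0-C)r^{d-1}$. Integrating (F2) over the graph of $e^{t_rV}$ gives
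$$\Big|\sum_{h_j\in I_r}e^{iw_jt_r}\Big|\le c_d\int_M\int_{r-K_0}^{r+K_0}\rho^{d-1}\big|\omega\big(\rho\dist(x,e^{t_rV}x)\big)\big|\,d\rho\,d\!\vol_g(x)+Cr^{d-1},$$
where $\omega$ is the Fourier transform of the surface measure of the unit sphere in $\mathbb R^d$. It is bounded, and it vanishes at infinity because $d\ge2$. The double integral is thus $o(r^{d-1})$.

Let $N'$ count the indices with $h_j\in I_r$ and $\cos(w_jt_r)\le1/2$. The real part of the sum above is at least $(N-N')/2-N'$. Hence $N'\ge(2d\kappa K_0/3-C)r^{d-1}$.

Let $\mathcal E$ be the closed span of all $u_j$ with $\cos(w_jt_r)\le1/2$. The field $b=L-\Delta_g$ commutes with $V$, so it maps $\mathcal E\cap\Sob^1$ into $\mathcal E$. Apply Lemma \ref{mm} on $\mathcal E$ at both ends of $I_r$. It shows that $T|_{\mathcal E}$ has at least $N'-Cr^{d-1}$ eigenvalues with real part in $I_r$, and this is positive for large $K_0$. An eigenvector of $V$ in one of the corresponding eigenspaces gives the required pair.
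\end{proof}

\begin{lemma}\label{lattice}
If $Q(L,\mu)=Q(L-V,\nu)$, then $\mu=\nu$, and this law is carried by the discrete group $\mathcal Z=\{t\in\mathbb R:e^{tV}=\mathrm{id}\}$.
\end{lemma}

\begin{proof}
For $t\in\mathcal Z$ we have $e^{tL}=e^{t(L-V)}$. We may therefore subtract from both measures their common mass $\min(\mu\{t\},\nu\{t\})$ at each $t\in\mathcal Z$. If nothing remains, we are done. Otherwise we renormalize, so that $\mu$ and $\nu$ have no common atom in $\mathcal Z$, and we seek a contradiction.

Let $\psi$ and $\tilde m$ be the analogues of $\varphi$ and $m$ for $\nu$. Every joint eigenvalue satisfies $\varphi(\lambda)=\psi(\lambda+iw)$. Take $K_0$ as in Lemma \ref{joint}. By \eqref{weyl}, we may also assume that for large $r$ there are two eigenvalues of $T$ whose real parts lie in $I_r$ and differ by at least $r$. Each eigenvalue of $T$ belongs to some joint eigenvalue. By \eqref{parab} for $T$ and for $T+V$, there is an integer $K$ such that, for large $r$, both $\lambda$ and $\lambda+iw$ are within $Kr$ of $r^2$ whenever $\re\lambda\in I_r$.

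Let $D_r$ now denote the sum of the quantities of Lemma \ref{lap} for $\mu$ and $\nu$, and put $m_r=m(r^2)$, $\tilde m_r=\tilde m(r^2)$. If $D_r\le1/4$, then uniformly over joint eigenvalues with $\re\lambda\in I_r$,
$$\varphi(r^2)\,e^{-(\lambda-r^2)m_r}=\psi(r^2)\,e^{-(\lambda+iw-r^2)\tilde m_r}\,(1+O(D_r)).$$
Comparing moduli at the two separated eigenvalues gives the first estimate below. Comparing arguments, with $|\im\lambda|+|w|=O(r)$, then gives the second:
\begin{equation}\label{phase}
m_r-\tilde m_r=O(D_r/r),\qquad e^{iwm_r}=1+O(D_r)\quad\text{whenever }\re\lambda\in I_r.
\end{equation}
Since $\sum D_r/r<\infty$, we have $D_r\to0$ along a subsequence. So $m$ and $\tilde m$ have the same limit $t_0$. If $t_0\notin\mathcal Z$, the fixed points of the isometry $e^{t_0V}$ form a null set. Lemma \ref{joint} with $t_r=m_r$ then contradicts \eqref{phase}.

Now let $t_0\in\mathcal Z$, which includes the case $t_0=0$. One of the two laws, say $\mu$, has no atom at $t_0$. Then $e^{t_0x}\varphi(x)\to0$, that is, $\int_1^\infty(m-t_0)=\infty$. So the nonincreasing sequence $y_r=m_r+\tilde m_r-2t_0$ is positive, tends to $0$, and satisfies $\sum ry_r=\infty$. We claim that
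\begin{equation}\label{liminf}
\liminf_{r\to\infty}\frac{D_r}{\min(1,ry_r)}=0.
\end{equation}
We have $D_r\le Kr(y_{r-K}-y_{r+K})$. If \eqref{liminf} failed, there would be $\varepsilon>0$ with
$$y_{r-2K}-y_r\ge\varepsilon\min(1/r,y_r)\qquad\text{for all large } r.$$
The left side is summable, so $y_r\le1/r$ for arbitrarily large $r$. If $r$ is large and $y_{r-2K}\le1/(r-2K)$, then $y_r\le2/r$, and the last display gives $y_r\le y_{r-2K}/(1+\varepsilon/2)\le1/r$. By induction, $y_r$ decays geometrically along an arithmetic progression. This contradicts $\sum ry_r=\infty$ and proves \eqref{liminf}.

Pass to a subsequence realizing \eqref{liminf}, and put $\eta_r=m_r-t_0$. By \eqref{phase}, $\eta_r\sim y_r/2$. Also $e^{iwt_0}=1$, so $e^{iw\eta_r}=1+O(D_r)$. Choose $R_r\to\infty$ so slowly that $R_r/r\to0$ and $R_rD_r/(r\eta_r)\to0$. Let $j_r=\lceil R_r/(r\eta_r)\rceil$ and $t_r=j_r\eta_r$. Then
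$$t_r\to0,\qquad rt_r\to\infty,\qquad j_rD_r\to0.$$
The last limit shows that $e^{iwt_r}\to1$ uniformly over joint eigenvalues with $\re\lambda\in I_r$. The first two show that $r\dist(x,e^{t_rV}x)\to\infty$ wherever $V(x)\ne0$, which is almost everywhere. This again contradicts Lemma \ref{joint}.
\end{proof}

The operator $Q$ need not be injective. The last lemma shows that its range is nevertheless large enough to determine the coefficients of a differential operator at each point.

\begin{lemma}\label{jets}
Let $\Theta$ be a distribution supported at a point $x$. If $\Theta(Qu)=0$ for all smooth $u$, then $\Theta=0$.
\end{lemma}

\begin{proof}
Let $v$ be smooth and vanish near $x$. The function $f(z)=\Theta((T-z)^{-1}v)$ is meromorphic, with poles in the parabola and at most a simple pole at $0$. For $\re z>0$,
$$\varphi(z)f(z)=\Theta\big((\varphi(z)-Q)(T-z)^{-1}v\big)=\int\!\!\int_0^te^{-z(t-s)}\,\Theta(e^{sL}v)\,ds\,\mu(dt),$$
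and the right side is holomorphic. So the nonzero poles $z_i$ of $f$, repeated by multiplicity, are among the zeros of $\varphi$. By Lemma \ref{lap} with $K=10\beta$ and Jensen's formula, $\varphi$ has at most $D_r/\log2$ zeros in block $r>K$. Hence $\sum|z_i|^{-1/2}<\infty$. The product $P(z)=z\prod(1-z/z_i)$ thus satisfies $\log|P(z)|\le o(|z|^{1/2})$, and $Pf$ is entire.

The resolvent of $T$ lies in a Schatten class on each $\Sob^k$. By Carleman's inequality \cite[XI.9]{DS}, it is a quotient of entire functions of finite order, so $Pf$ has finite order. By \eqref{parab}, $f$ is bounded at infinity outside any sector $|\arg z|<\eta$. Inside a narrow sector, apply the Phragm\'en--Lindel\"of principle to $P(z)f(z)e^{-\varepsilon\sqrt z}$, for each $\varepsilon>0$. We find that $z\mapsto(Pf)(z^2)$ has exponential type zero. By (F4),
$$f(-\rho^2)=\int_0^\infty e^{-\rho^2t}\,\Theta(e^{tL}v)\,dt=O(e^{-c'\rho})\qquad\text{as }\rho\to\infty,$$
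so $(Pf)(z^2)\to0$ along the imaginary axis. An entire function of exponential type zero that is bounded on a line is constant. Hence $f\equiv0$.

Differentiating at $z=-1$ gives $\Theta((T+1)^{-j}v)=0$ for all $j\ge1$. For large $j$ this functional of $v$ is continuous on $L^2$, where the functions vanishing near $x$ are dense. So it vanishes identically, and $\Theta=0$.
\end{proof}

\subsection{Proofs}

\begin{proof}[\bf Proof of Theorem \ref{main}]
Suppose $Q=Q(L,\mu)=Q(L',\nu)$, with metrics $g,g'$ of equal volume.

\emph{Step 1: $g=g'$.} By Lemma \ref{trace}(i), one sequence $s\to\infty$ satisfies the hypothesis of Lemma \ref{trace}(ii) for both pairs. The left side in (ii) depends only on $Q$, so $\int_{p\le1}\sigma_A=\int_{p'\le1}\sigma_A$ for all $A$ of order $0$ or $2$. Order $0$ gives $\vol_g=\vol_{g'}$ as measures. Order $2$ then gives $\int a^{ij}(g_{ij}-g'_{ij})\,d\!\vol_g=0$ for every symmetric tensor $a$, so $g=g'$.

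\emph{Step 2: the symmetries of $Q$.} Let $\mathcal G$ be the group of diffeomorphisms whose action on functions commutes with $Q$. For $\gamma\in\mathcal G$, the conjugate $L^\gamma$ of $L$ by $\gamma$ is a generator with $Q(L^\gamma,\mu)=Q$. By Step 1, $\gamma$ is an isometry. Thus $\mathcal G$ is a closed subgroup of the isometry group, hence a compact Lie group. Its Lie algebra $\mathfrak g$ consists of all smooth vector fields commuting with $Q$, as one sees by differentiating $e^{-tV}Qe^{tV}u$ for smooth $u$.

The differences $L'-L$ and $L^\gamma-L$ are vector fields commuting with $Q$, so they belong to $\mathfrak g$. Let $L_0$ be the Haar average of $L^\gamma$. It is a generator commuting with $\mathcal G$, and $L=L_0+W$, $L'=L_0+W'$ with $W,W'\in\mathfrak g$.

If $\mathfrak g\ne0$, then $L$ has a continuous symmetry: take $W$ if $W\neq0$, and any nonzero element of $\mathfrak g$ otherwise. Conversely, every continuous symmetry of $L$ lies in $\mathfrak g$.

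\emph{Step 3: the gap laws.} Assume $L\ne L'$, so that $W\ne W'$. Equip $\mathfrak g$ with a $\mathcal G$-invariant inner product, and let $W''$ be a point of the adjoint orbit of $W'$ farthest from $W$. Then $W''\ne W$. The first-order condition reads $\langle[U,W''],W\rangle=\langle U,[W'',W]\rangle=0$ for all $U\in\mathfrak g$, so $[W'',W]=0$. Therefore $V=W-W''$ is a nonzero Killing field commuting with $L$. Moreover, $L-V=L_0+W''$ is a conjugate of $L'$ under $\mathcal G$, so $Q(L-V,\nu)=Q$. By Lemma \ref{lattice}, $\mu=\nu$ and $\mu$ is lattice.

\emph{Step 4: the flows.} We now have $\sum_t\mu\{t\}\,e^{tL_0}(e^{tW}-e^{tW'})=0$. Suppose $e^{tW}\ne e^{tW'}$ at some atom, and let $t_1$ be the smallest such atom. Cancelling the injective factor $e^{t_1L_0}$ shows that $e^{t_1W}-e^{t_1W'}$ is compact on $L^2(\vol_g)$. This is impossible, since two distinct isometries send the functions supported in a suitable small ball to functions with disjoint supports and unchanged norm.

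\emph{Step 5: the converses.} The condition displayed in the theorem gives $e^{tL}=e^{tL'}$ for $\mu$-almost every $t$, so it is sufficient. Finally, let $\mu$ be carried by $\delta\mathbb N$ and let $V$ be a continuous symmetry of $L$. The closure of its flow in $\mathcal G$ is a nontrivial torus commuting with $L$. It contains a circle, generated by some $U\ne0$ with $e^{\delta U}=\mathrm{id}$. Then $Q(L+U,\mu)=Q(L,\mu)$, and $L+U$ is not a multiple of $L$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{com}]
Restrict $\Gamma$ to the operators whose coefficients are sections of $S\oplus TM$. For this theorem we take $S$ to be the full bundle, but the next proof uses the general case. Write $Au=A\cdot\partial u$, where $\partial u$ is the projection of $(\nabla^2u,\nabla u)$ onto $S\oplus TM$. Since $[A,Q]e_j=A\cdot\partial Qe_j-Q(A\cdot\partial e_j)$, we have $\Gamma^*\Gamma=\mathcal M+\mathcal K$, where $\mathcal M$ is multiplication by the matrix field
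$$\sum_j2^{-j}\,\partial Qe_j\otimes\partial Qe_j$$
and each term of $\mathcal K$ is a composition involving $Q$ or $Q^*$. Every Sobolev norm of $e_j$ and $Qe_j$ grows polynomially in $j$. So the matrix field is smooth, and $\mathcal K$ is compact on every $\Sob^k$ by (F1). The span of the $e_j$ is dense in $C^\infty$, so Lemma \ref{jets} shows that the matrix field is positive definite at every point.

Hence $\Gamma^*\Gamma$ is Fredholm of index zero on every $\Sob^k$. As $k$ increases, its kernel can only shrink and the annihilator of its range can only grow. The index being constant, neither depends on $k$. It follows that
\begin{equation}\label{reg}
A\in L^2\ \text{ and }\ \Gamma^*\Gamma A\in C^\infty\quad\Longrightarrow\quad A\in C^\infty.
\end{equation}
In particular, $\Com(Q)=\ker\Gamma$ is finite-dimensional and consists of smooth operators.

Let $A\in\Com(Q)$ and $\alpha=a^{ij}\xi_i\xi_j$. Both $A$ and $T$ preserve $E_s$, so the commutator $[A,[A,T]]$ has trace zero on $E_s$. It has order $4$, and its principal symbol is $\pm\{\alpha,\{\alpha,p\}\}$, where $\{\cdot,\cdot\}$ is the Poisson bracket. By Lemma \ref{trace}, this symbol has integral zero over $\{p\le1\}$. Using homogeneity and then integrating by parts, we get
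$$0=\int_{T^*M}\{\alpha,\{\alpha,p\}\}\,e^{-p}=\int_{T^*M}\{\alpha,p\}^2\,e^{-p}.$$
So $\{\alpha,p\}=0$, which is the asserted invariance. The statements on vector fields were proved in Step 2 above, applied with $L'=L$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{rate}]
Inner products and adjoints now refer to $dx$, and $\pi$ also denotes the invariant density. Put $\rho=J^3/\sqrt n$, so that $\rho^2=o(n^{-1/2})$.

\emph{Step 1: the operator $\hat Q$.} Let $G=\mathbb E\hat G$ and $C_J=\mathbb E\hat C$. We have $G\ge\min\pi$. By (F1), the average of $f(Y_k,Y_{k+1})$ over $k<n$ has variance $O(\mathbb Ef^2/n)$. By (F2) for $g_0$, $\sum_{j\le J}e_j^2=O(J)$ uniformly on $M$. So $\hat G-G$ and $\hat C-C_J$ have norm $O_P(J/\sqrt n)$, and so does $\hat Q-Q_J$, where $Q_J=G^{-1}C_J$.

We have $Q_J=P_J^\pi QP_J$, where $P_J$ and $P^\pi_J$ are the orthogonal projectors onto the span of $e_1,\dots,e_J$ in $L^2(dx)$ and $L^2(\pi)$. Since $Q$ is compact, $Q_J\to Q$ in norm on $L^2$. On this span, Sobolev embedding gives $\|u\|_{C^2}\le CJ^2\|u\|_{L^2}$. For $l$ large in terms of $\delta$, the operators $I-P_J$, $I-P_J^\pi=(I-P^\pi_J)(I-P_J)$ and $Q-Q_J$ therefore have norm $O(1/n)$ from $\Sob^l$ to $C^2$. The same bound holds for $Q^*-Q_J^*$ from $\Sob^l$ to $L^2$, because $(P_J^\pi)^*v=\pi P_J^\pi(v/\pi)$. Thus
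\begin{equation}\label{qhat}
\|\hat Q-Q\|_{L^2\to L^2}=o_P(1),\qquad\|\hat Q-Q\|_{\Sob^l\to C^2}+\|\hat Q^*-Q^*\|_{\Sob^l\to L^2}=O_P(\rho).
\end{equation}
Next, $\hat Q-Q_J=G^{-1}(\hat C-\hat GQ_J)+O_P(J^2/n)$ and $G^{-1}P_Jv=P_J^\pi(v/\pi)$. Uniformly over $u,v$ in the unit ball of $\Sob^l$, this gives
\begin{equation}\label{lin}
\langle v,(\hat Q-Q)u\rangle=\frac1n\sum_{k<n}\frac v\pi(Y_k)\,\big[u(Y_{k+1})-Qu(Y_k)\big]+o_P(n^{-1/2}).
\end{equation}

\emph{Step 2: the rate.} By \eqref{cond}, $\Gamma$ is injective on the closed subspace $\Alin$. Since $\Gamma^*\Gamma$ is Fredholm, $\Gamma$ is bounded below there. By \eqref{qhat}, $\|\hat\Gamma-\Gamma\|=o_P(1)$, and $\|(\hat\Gamma-\Gamma)A\|=O_P(\rho)$ for each smooth $A$; the terms with $j>J$ are exponentially small. As $\Gamma L=0$, with probability tending to one,
$$\|\hat L-L\|\le C\|\hat\Gamma(\hat L-L)\|\le2C\|\hat\Gamma L\|=O_P(\rho).$$

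\emph{Step 3: the limit law.} Let $U\in\Alin$ solve $\langle\Gamma U,\Gamma A\rangle=\langle F,A\rangle$ for all $A\in\Alin$. Among sections of $S\oplus TM$, the space $\Alin$ is a hyperplane with a smooth normal vector. So $\Gamma^*\Gamma U$ is smooth, and $U$ is smooth by \eqref{reg}. Put $v_j=[U,Q]e_j$. The Sobolev norms of $v_j$ grow polynomially, so \eqref{qhat} gives $\|(\hat\Gamma-\Gamma)^*\Gamma U\|=O_P(\rho)$. The normal equation $\langle\hat\Gamma U,\hat\Gamma\hat L\rangle=0$ now yields
$$\langle F,\hat L-L\rangle=\langle\Gamma U,\Gamma(\hat L-L)\rangle=-\langle\Gamma U,\hat\Gamma L\rangle+O_P(\rho^2).$$
Write $[L,\hat Q]=[L,\hat Q-Q]$ and apply \eqref{lin}. We obtain
$$\sqrt n\,\langle F,\hat L-L\rangle=\frac1{\sqrt n}\sum_{k<n}\Big(h(Y_k,Y_{k+1})-\mathbb E[h(Y_k,Y_{k+1})\mid Y_k]\Big)+o_P(1),$$
where $h(x,y)=\pi(x)^{-1}\sum_j2^{-j}[v_j(x)Le_j(y)-L^*v_j(x)e_j(y)]$ is bounded. The martingale central limit theorem gives the result, with
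\begin{equation}\label{var}
\sigma_F^2=\mathbb E\operatorname{Var}\big(h(Y_0,Y_1)\mid Y_0\big).
\end{equation}

Finally, let $(L_n,\mu_n)\to(L,\mu)$. Then $\pi_n\to\pi$ in $C^\infty$. On each $\Sob^k$, the semigroups are uniformly bounded and converge in norm, locally uniformly in $t>0$. Hence $Q_n$, $Q_n^*$ and $\Gamma_n^*\Gamma_n$ converge in norm on each $\Sob^k$. All the constants above are therefore uniform in $n$, $U_n\to U$ in $C^\infty$, and $h_n\to h$ uniformly. The averaged conditional variances converge by the variance bound of Step 1, so the central limit theorem for martingale arrays applies.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{lower}]
Take $0\ne A\in\Alin\cap\Com(Q)$, which is smooth by Theorem \ref{com}, and let $F=A$. Let $(u_j)_{j\ge0}$ be a real orthonormal eigenbasis of $T$ in $L^2(\pi)$, with eigenvalues $0=\lambda_0<\lambda_1<\cdots$. The eigenvalues $\varphi(\lambda_j)$ of $Q$ are distinct, so $Au_j=-\alpha_ju_j$ with $\alpha_j$ real. We have $\alpha_0=0$, and $|\alpha_j|\le C\lambda_j$ by ellipticity. For small $\theta$, the operator $L+\theta A$ is thus a generator in $\mathcal A(S)$ which is reversible with respect to $\pi$.

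Let $I$ be a compact interval on which $\mu$ dominates a multiple of Lebesgue measure. Consider signed measures $\sigma$ of mass zero with a bounded density supported in $I$, and write $\hat\sigma$ for the Laplace transform. The sequences $(\hat\sigma(\lambda_j))_{j\ge1}$ are dense in $\ell^2$. Indeed, if $(c_j)$ is orthogonal to all of them, then $\sum_{j\geq1} c_je^{-t\lambda_j}$ is constant on $I$, hence on $(0,\infty)$, and letting $t\to\infty$ shows successively that all $c_j$ vanish. Given $R\ge1$, choose $\sigma$ with
$$\sum_{j\ge1}\big(\hat\sigma(\lambda_j)+\alpha_j\varphi'(\lambda_j)\big)^2\le R^{-3}.$$
For small $\theta$, $\mu+\theta\sigma$ is a probability measure. The operator $Q_\theta=Q(L+\theta A,\mu+\theta\sigma)$ has eigenvectors $u_j$ and eigenvalues $(\varphi+\theta\hat\sigma)(\lambda_j+\theta\alpha_j)$. The functions $\varphi$, $\hat\sigma$ and their derivatives decay exponentially, so
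$$\|Q_\theta-Q\|^2_{HS}\le\theta^2\big(R^{-3}+o(1)\big)\qquad\text{as }\theta\to0.$$
The density of $Q$ with respect to $\pi$ is bounded below by some $c>0$, and both chains start from $\pi$. Bounding the Kullback--Leibler divergence of each transition by its $\chi^2$ divergence, we find that the divergence between the two samples is at most $n\|Q_\theta-Q\|_{HS}^2/c$. For $\theta=R/\sqrt n$, its upper limit is at most $1/(cR)$, while $\sqrt n\,\langle F,\theta A\rangle=R\|A\|^2$. Let $R=R_n\to\infty$ slowly enough, and apply Pinsker's inequality.
\end{proof}

\end{document}
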